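\documentclass[twoside,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\Df}{\mathsf{D}}

\title{Self-Referential $K$-SAT of Logarithmic Width Requires\\ $(1-o(1))M$ Quantum Clause Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of formulas is structurally irreducible when a partial inspection of the clauses cannot reveal satisfiability. Fang et al.\ proved this for self-referential $K$-SAT against classical evaluators. Their argument hides one modified clause among $M$, and Grover search finds that clause with $O(\sqrt M)$ queries. We ask how many clause queries a quantum evaluator really needs. Consider random $K$-SAT on $N$ variables with $K-\log_2N\to\infty$ and $K=O(\log N)$, and choose the number $M$ of clauses so that the expected number of solutions tends to a positive constant. We prove that the output of any quantum algorithm making at most $(1-\delta)M$ clause queries is asymptotically independent of the number of solutions, provided that $\delta\log N\to\infty$. In particular, such an algorithm has vanishing advantage in distinguishing a random uniquely satisfiable formula from a random self-referential companion. The bounded-error quantum clause-query complexity of the self-referential family is therefore $M-O(M/\log N)$, so reading the whole formula is optimal even in the leading constant. We also show that, on the random ensemble, quantum evaluators do outperform classical ones in the second-order term. All of these bounds concern access to the input, not running time.
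\end{abstract}

\tableofcontents

\section{Introduction}

A self-referential construction uses the semantics of an object to defeat every observer of a prescribed kind. G\"odel's sentence does this for a formal theory~\cite{godel}. In combinatorial versions the observer inspects part of an instance, and the construction reverses the answer without disturbing that part. Zhou~\cite{zhou} studied this property for dominating sets under the name irreducibility. The strength of such a result depends on how much the observer may inspect and on how it may inspect it.

Fang, Li, Liu, Luo, Tong and Xu~\cite{fang} carried out this program for Boolean satisfiability. They take random formulas on $N$ variables with width $K=\lceil(1+\varepsilon)\log_2N\rceil$ and $M=\Theta(N^{2+\varepsilon})$ clauses. In a uniquely satisfiable \emph{mother} formula, they change the signs of one redundant clause so that it excludes the solution. The result is an unsatisfiable \emph{companion}. Their structural irreducibility theorem says that every view of $N^c$ clauses of a typical mother, $c<1$, is shared by a companion~\cite[Theorem~8]{fang}. They further show that deterministic evaluators need $M-N\log N$ queries and bounded-error randomized evaluators need $(1/3-o(1))M$~\cite[Theorem~9]{fang}.

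The ensemble has a longer history. Frieze and Wormald~\cite{fw} located its threshold, and Coja-Oghlan and Frieze~\cite{cf} obtained a Poisson law for the number of solutions. Liu and Zhao~\cite{lz} recently showed that this law holds exactly when $K-\log_2N\to\infty$. Zhao~\cite{zhao} proved that typical solutions near the threshold are isolated. Luo and Xu~\cite{lx} characterized the sets of clause positions whose observation certifies satisfiability.

The quantum case is less well understood. Section~6.4 of~\cite{fang} asserts, without a query argument, that the sublinear obstruction persists for quantum algorithms. Distinguishing one fixed mother from its companions is an unstructured search problem. It yields the lower bound $\Omega(\sqrt M)$~\cite{bbbv} and, by Grover's algorithm~\cite{grover}, nothing more. We know of no stronger bound for this family in the literature. Beame and Machmouchi~\cite{bm} proved a linear lower bound for another covering problem, surjectivity, in the worst case and up to a constant factor. Constant-factor savings are common in the quantum model: every function of $M$ bits can be computed with $M/2+O(\sqrt M)$ queries~\cite{vandam}. This leads to the question studied here:
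\[
 \emph{Can a quantum evaluator save a constant fraction of the clause queries?}
\]

The answer is no. The following results hold at the critical clause count whenever $K-\log_2N\to\infty$ and $K=O(\log N)$. This range contains every logarithmic width used in~\cite{fang}.

\begin{itemize}
\item \textbf{Quantum Irreducibility Theorem:} If $\delta\log N\to\infty$, then the output of a quantum evaluator with $(1-\delta)M$ clause queries is asymptotically independent of the number of solutions of the random formula (Theorem~\ref{thm:main}). This is our main result.

\item \textbf{Optimal Leading Constant for Self-Referential Pairs:} At the same budget, a random mother and a random companion can be told apart with probability only $1/2+o(1)$, and a satisfying assignment can be found with probability only $o(1)$. The self-referential promise family has bounded-error quantum query complexity $M-O(M/\log N)$ (Corollary~\ref{cor:pairs}).

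\item \textbf{Views of the Companions:} As a by-product, for some $c>0$ and with high probability, every view of at most $(1-N^{-c})M$ clauses of the random formula, or of any of its companions, has both a uniquely satisfiable and an unsatisfiable completion (Theorem~\ref{thm:views}).

\item \textbf{A Second-Order Quantum Advantage:} With $M-\frac152^K\ln N$ queries, a quantum evaluator counts the solutions of the random formula with high probability, while a classical evaluator has vanishing advantage (Theorem~\ref{thm:gap}).
\end{itemize}

The proof reveals all clauses outside a small hidden block. This leaves a quasipolynomial list of almost orthogonal candidate solutions. Section~\ref{sec:cand} shows that further clauses thin this list at the expected rate, with a failure probability small enough to survive the bias that quantum queries can introduce. Section~\ref{sec:quantum} then shows that planting a candidate in the hidden block does not affect the evaluator's output.

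Several tools are borrowed. The degree bound on quantum states is the starting point of the polynomial method~\cite{bbcmw}. Our record measure is the database distribution of Zhandry's compressed oracle~\cite{zhandry}, written in terms of the Efron--Stein decomposition~\cite{es}. Bounding, query by query, the flow into an exceptional subspace is standard in that method and in Ambainis's subspace method~\cite{ambainis}. The steps specific to this paper are the reduction to a hidden block, the thinning estimate, and the comparison of the planted and uniform laws.

\section{Preliminaries}

\subsection{Random \texorpdfstring{$K$}{K}-SAT Ensemble}

Fix $\lambda>0$ and a width $K=K(N)$ satisfying
\begin{equation}\label{eq:width}
 K-\log_2N\to\infty,\qquad K=O(\log N).
\end{equation}
Put
\[
 p=2^{-K},\qquad q=1-p,\qquad
 M=\left\lfloor\frac{N\ln2-\ln\lambda}{-\ln q}\right\rfloor .
\]
Then $2^Nq^M\to\lambda$, $Mp=N\ln2+O(1)$, $Mp^2\to0$ and $M=N^{O(1)}$. These assumptions are in force throughout, and $N$ is always sufficiently large. Constants may depend on $\lambda$ and on the constant in~\eqref{eq:width}. We write $(y)_r=y(y-1)\cdots(y-r+1)$.

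Assignments are points of $\{\pm1\}^N$. A clause has a support $I$ of $K$ distinct variables and a falsifying pattern $c\in\{\pm1\}^I$. We identify a clause with the subcube that it excludes, so $x\in C$ means that $x$ \emph{falsifies} $C$. Let $\Omega$ be the set of all clauses; then $|\Omega|=e^{O(K^2)}$. The random formula $F=(C_1,\ldots,C_M)$ is uniform on $\Omega^M$, and $X$ is its number of solutions. The indices $1,\ldots,M$ are called slots.

Two assignments at Hamming distance $h$ both falsify a random clause with probability $p\rho_h$, where
\[
 \rho_h=\binom{N-h}{K}\Big/\binom NK\le(1-h/N)^K .
\]
We use the following known limits, which hold under~\eqref{eq:width} by~\cite[Theorem~2.2]{lz}; see also~\cite[Theorem~4]{fang}:
\begin{equation}\label{eq:poisson}
 X\Rightarrow\operatorname{Poisson}(\lambda),\qquad \E[(X)_2]\to\lambda^2 .
\end{equation}

\subsection{Self-Reference}

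\begin{definition}[mothers and companions, after~\cite{fang}]
A \emph{mother} is a formula in $\Omega^M$ with exactly one solution $s$. A slot is \emph{redundant} if deleting it creates no new solution. A \emph{companion} is obtained by replacing the clause in a redundant slot with the clause on the same support that $s$ falsifies. The promise family $\mathcal P$ consists of the mothers with at least $M-N\log N$ redundant slots and all their companions.
\end{definition}

Every companion is unsatisfiable. A \emph{random mother} is $F$ conditioned on $X=1$. A \emph{random companion} is obtained from it by choosing a redundant slot uniformly. We will see that such a slot exists with probability $1-o(1)$; otherwise the outcome may be defined arbitrarily.

\subsection{Quantum Evaluators}

\begin{definition}[quantum clause-query evaluator]
An evaluator acts on a finite-dimensional space $\mathcal H=\mathbb C^M\otimes\mathcal H'$. It starts in a fixed unit vector and alternates input-independent unitaries with queries
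\[
 O=\sum_{i=1}^M|i\rangle\langle i|\otimes U_{C_i},
\]
where $(U_C)_{C\in\Omega}$ is any family of unitaries, possibly different at each step. Let $\phi_t(F)$ be the state after $t$ queries and the unitary that follows. After $T$ queries the evaluator measures a fixed projection $\Pi$ and accepts with probability $f(F)=|\Pi\phi_T(F)|^2$.
\end{definition}

The model includes the standard oracle that returns the variables and signs of a clause, together with its inverse and controlled versions. By deferred measurement it also includes the adaptive classical evaluators of~\cite{fang}. As in that paper, no information about the input is free, and computation between queries is unrestricted.

\subsection{Orthogonal Decomposition}

Let $\psi$ be a function of some clause slots with values in a Hilbert space. We write $|\psi|$ for its pointwise norm and $\|\psi\|^2=\E|\psi|^2$. Let $\Av_i$ average slot $i$ uniformly. The Efron--Stein decomposition is
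\[
 \psi=\sum_A\psi_A,\qquad
 \psi_A=\prod_{i\in A}(1-\Av_i)\prod_{i\notin A}\Av_i\,\psi .
\]
The components are orthogonal. Each $\psi_A$ depends only on $C_A=(C_i)_{i\in A}$ and has mean zero in every slot of $A$. By induction on $t$, the state $\phi_t$ is a sum of functions of at most $t$ slots each. Hence
\begin{equation}\label{eq:degree}
 (\phi_t)_A=0\qquad\text{whenever }|A|>t.
\end{equation}

\section{Candidate Solutions Below the Threshold}\label{sec:cand}

\subsection{Isolation and Pseudorandomness}

Fix a set $V$ of $v$ slots, put $\ell=pv$, and assume that
\begin{equation}\label{eq:ell}
 \ell\to\infty,\qquad \ell\le N^{0.01}.
\end{equation}
The formula $F-V$ has $m=M-v$ clauses, and its expected number of solutions is
\[
 n_0=2^Nq^m=(1+o(1))\lambda q^{-v}=(1+o(1))\lambda e^{\ell}.
\]
Set
\[
 \sigma=N^{-1/3},\qquad \theta=N^{-0.04},\qquad k_0=\lfloor N^{1/7}\rfloor .
\]
Two distinct assignments are \emph{close} if their distance is at most $(1-\sigma)N/2$. Let $S$ be the set of solutions of $F-V$ that are close to no other solution of $F-V$, and let $n=|S|$. We call the elements of $S$ \emph{candidates}. The first part of the next lemma is a Hamming-shell estimate of the kind used in~\cite{fang,lz,zhao}.

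\begin{lemma}[isolated solutions]\label{lem:iso}
The expected number of solutions of $F-V$ outside $S$ is $o(n_0)$. Moreover, uniformly over $k\le k_0$ and distinct assignments $x^1,\ldots,x^k$,
\begin{equation}\label{eq:upper}
 \Prb[x^1,\ldots,x^k\in S]\le(1+o(1))\,(n_02^{-N})^k .
\end{equation}
\end{lemma}

\begin{proof}
Given that a fixed assignment is a solution, the expected number of solutions close to it is at most
\[
 \sum_{1\le h\le(1-\sigma)N/2}\binom Nh e^{-mp(1-\rho_h)},
 \qquad mp=N\ln2-\ell+O(1)\ge 2N/3 .
\]
We show that this sum is $o(1)$.

For $h\le N/K^2$ we have $1-\rho_h\ge(1-1/K)Kh/N$, so the $h$th term is at most $(O(Np))^h$. These terms sum to $o(1)$.

For $N/K^2<h\le N/20$ use $1-\rho_h\ge\frac12\min\{1,Kh/N\}$. The term is at most $(eK^2e^{-K/3})^h$ if $h\le N/K$, and at most $e^{N/5-N/3}$ otherwise. These terms also sum to $o(1)$.

In the remaining range write $h=(1-y)N/2$ with $\sigma\le y\le0.9$. The term is at most
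\[
 \exp\{-Ny^2/2+N\rho_h+\ell+O(1)\}.
\]
If $y\le1/K$, then $\rho_h\le ep=o(\sigma^2)$. If $y>1/K$, then $\rho_h\le0.95^K=o(K^{-2})$. Thus $\rho_h=o(y^2)$ uniformly, and the term is at most $\exp\{-N^{1/3}/4\}$. This proves the first claim.

For~\eqref{eq:upper} we may assume that no two of the assignments are close. Each pair then falsifies a random clause with probability at most $p^2(1+\sigma)^K\le p^2(1+2K\sigma)$. By Bonferroni's inequalities, all $k$ assignments satisfy the clause with probability at most
\[
 1-kp+\binom k2p^2(1+2K\sigma)\le q^k+k^3p^3+k^2p^2K\sigma=q^k\bigl(1+o(1/M)\bigr).
\]
Raising this to the power $m$ gives~\eqref{eq:upper}.
\end{proof}

For $U\subseteq[N]$ put $\chi_U(x)=\prod_{i\in U}x_i$. For a nonempty set $R$ of assignments, let $\widehat R(U)$ be the mean of $\chi_U$ over $R$. Property (S4) below is in the spirit of Chang's lemma on large Fourier coefficients~\cite{chang}.

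\begin{lemma}[pseudorandomness of the candidates]\label{lem:pseudo}
With probability $1-o(1)$ over $F-V$, the following properties hold.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item $n=(1+o(1))n_0$.
\item For $1\le j\le K$ and distinct $x^1,\ldots,x^j\in S$, we have $|\sum_{i=1}^N x^1_i\cdots x^j_i|\le\sigma N$.
\item If $n\ge8^K$, then $|S\cap C|\le2pn$ for every clause $C$.
\item For every $R\subseteq S$ with $|R|\ge4^K$, there is a set $\Gamma(R)$ of at most $N^{1/4}$ variables that meets every $U$ with $1\le|U|\le K$ and $|\widehat R(U)|\ge\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:iso} gives $\E n=(1-o(1))n_0$ and $\E[(n)_2]\le(1+o(1))n_0^2$. Since $n_0\to\infty$, Chebyshev's inequality gives (S1).

By Hoeffding's inequality and~\eqref{eq:upper}, the expected number of $j$-tuples violating (S2) is at most $4n_0^je^{-\sigma^2N/2}$. The sum over $j\le K$ is $o(1)$ by~\eqref{eq:ell}.

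For (S3) we may assume $n_0\ge8^K/2$, so that $k_0=o(pn_0)$. By~\eqref{eq:upper}, the $k_0$th factorial moment of $|S\cap C|$ is at most $2(pn_0)^{k_0}$. Therefore
\[
 \Prb[\,|S\cap C|\ge\tfrac32pn_0\,]\le2(5/7)^{k_0}.
\]
A union bound over $\Omega$, together with (S1), gives (S3).

For (S4), take a maximal disjoint family of sets $U$ as in the statement, and let $\Gamma(R)$ be its union. It suffices to show that the family always has fewer than $w=\lfloor N^{1/5}\rfloor$ members. Otherwise some function $g=w^{-1}\sum_{j=1}^w\pm\chi_{U_j}$, with disjoint nonempty sets $U_j$ of size at most $K$, has mean at least $\theta$ on $R$. Then $g\ge\theta/2$ at no fewer than $\theta|R|/2\ge k_0$ candidates. For a fixed $g$, the set $\{g\ge\theta/2\}$ has density at most $e^{-\theta^2w/8}$ in the cube. By~\eqref{eq:upper}, it contains $k_0$ candidates with probability at most
\[
 2\bigl(n_0e^{-\theta^2w/8}\bigr)^{k_0}\le e^{-k_0\theta^2w/10}.
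\]
There are $e^{O(wK^2)}$ choices of $g$, and $K^2=o(k_0\theta^2)$. A union bound completes the proof.
\end{proof}

\subsection{The Effect of One Clause}

For the rest of this section, fix a set $S$ satisfying (S1)--(S4). A clause $C$ is \emph{flat} for $R\subseteq S$ if $|\widehat R(U)|<3\theta$ for every nonempty subset $U$ of its support. It is \emph{balanced} for $R$ if
\[
 \bigl|\,|R\cap C|-p|R|\,\bigr|\le N^{-0.02}p|R| .
\]

\begin{lemma}[flat clauses are almost always balanced]\label{lem:one}
There is a constant $\kappa>0$ such that, for every $R\subseteq S$ with $|R|\ge4^K$, a uniform clause is flat but unbalanced for $R$ with probability at most $e^{-\kappa K^2}$.
\end{lemma}

\begin{proof}
Choose a constant $\alpha\in(0,1)$ so small that $2^{\alpha K}$ and $\sum_{j\le\alpha K}\binom Kj$ are both at most $N^{0.01}$. Let $k$ be the largest even integer not exceeding $\alpha K$.

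Draw variables $i_1,\ldots,i_K$ and signs $c_1,\ldots,c_K$ independently and uniformly. The variables are distinct with probability at least $1/2$. Conditional on this, they define a uniform clause $C$, and
\[
 \frac{|R\cap C|}{p|R|}=\E_{x\in R}\prod_{j=1}^K(1+c_jx_{i_j})
 =\E_{x\in R}\sum_{J\subseteq[K]}\prod_{j\in J}c_jx_{i_j}.
\]
The empty set contributes $1$. If $C$ is flat, the sets with $1\le|J|\le\alpha K$ contribute at most $3N^{-0.03}$ in absolute value. Let $G$ be the contribution of the sets with $|J|>\alpha K$. We define $G$ by the same expression when variables repeat, and we bound $\E G^k$ without conditioning.

Expand $G^k$ using independent uniform points $x^1,\ldots,x^k\in R$ and sets $J_1,\ldots,J_k$. With $Q_j=\{a:j\in J_a\}$, this gives
\[
 \E G^k\le\E_{x^1,\ldots,x^k}\sum_{Q_1,\ldots,Q_K}\prod_{j=1}^K\beta(Q_j),
 \qquad
 \beta(Q)=\Bigl|\frac1N\sum_{i=1}^N\prod_{a\in Q}x^a_i\Bigr| .
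\]
The sum runs over sequences of subsets of $[k]$ in which every index occurs more than $\alpha K$ times.

Suppose the $k$ points take exactly $k-b$ distinct values. Call $Q$ \emph{trivial} if each value occurs an even number of times in $(x^a)_{a\in Q}$. There are $2^b$ trivial sets, and each has $\beta=1$. By (S2), the sum of $\beta$ over all other sets is at most $\tau=2^k\sigma$, and $K\tau\le N^{-1/4}$. Thus the sequences with exactly $j$ nontrivial members contribute at most $2^{bK}N^{-j/4}$, and the whole sum is at most $2\cdot2^{bK}$.

If $b<k/2$, some point $x^a$ occurs only once. Every set containing $a$ is then nontrivial, so only $j>\alpha K\ge k$ contributes. In this case the sum is at most $2\cdot2^{bK}N^{-k/4}$.

The probability of a given $b$ is at most $\binom kb(k/|R|)^b\le(k^24^{-K})^b$. Since $k^22^{-K}\le N^{-1/2}$, we obtain
\[
 \E G^k\le2N^{-k/4}\sum_{b<k/2}N^{-b/2}+2\sum_{b\ge k/2}N^{-b/2}\le8N^{-k/4}.
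\]
A flat unbalanced clause has $|G|>N^{-1/8}$. By Markov's inequality, its probability conditional on distinct variables is at most $16N^{-k/8}$. This is $e^{-\Omega(K^2)}$ by~\eqref{eq:width}.
\end{proof}

\subsection{The Effect of Many Clauses}

Put $\Delta=\lceil2^K/\sqrt N\rceil$, so that $\Delta\ge\sqrt N$. A sequence of clauses is \emph{sparse} if every variable occurs in fewer than $\Delta$ of them. We will use the estimate
\begin{equation}\label{eq:sparse}
 N\binom v\Delta\Bigl(\frac{4K}N\Bigr)^{\Delta}
 \le N\Bigl(\frac{4e\ell K}{\sqrt N}\Bigr)^{\Delta}\le e^{-\sqrt N}.
\end{equation}
In particular, $v$ independent uniform clauses are sparse with probability $1-o(1)$.

A sequence of $a$ clauses is \emph{$\eta$-regular} if the set $S'$ of candidates that satisfy all of them obeys
\[
 \bigl|\,|S'|-nq^a\,\bigr|\le7\eta\,nq^a,
 \qquad
 |S'\cap C|\le3p\,nq^a\quad\text{for every }C\in\Omega .
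\]

\begin{lemma}[thinning estimate]\label{lem:thin}
Let $1/K\le\eta\le1/100$, $a\le v$ and $nq^a\ge8^K$. A sequence of $a$ independent uniform clauses is sparse but not $\eta$-regular with probability at most
\[
 \exp\{-\kappa\eta K^22^K/2\}.
\]
\end{lemma}

\begin{proof}
Call the clauses $C_1,\ldots,C_a$. We follow $|\Omega|+1$ processes, started from $R_0=S$ and from $R_0=S\cap C$ for each $C\in\Omega$. In each process, $R_t=R_{t-1}\setminus C_t$. Step $t$ is \emph{active} if $|R_{t-1}|\ge4^K$. An active step is called flat or balanced if $C_t$ is flat or balanced for $R_{t-1}$.

We first count the active steps that are not flat. Keep a reference set $R^\circ$, initially $R_0$. Before each active step, reset it to $R_{t-1}$ if $|R_{t-1}|<(1-\theta)|R^\circ|$. At most $1+\theta^{-1}\ln n\le N^{0.06}$ reference sets occur. At an active step, the Fourier coefficients of $R_{t-1}$ and $R^\circ$ differ by at most $2\theta$. By (S4), a clause that is not flat must therefore contain a variable of $\Gamma(R^\circ)$. For a sparse sequence, the number of such steps is at most
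\[
 N^{0.06}\cdot N^{1/4}\cdot2^KN^{-1/2}\le\eta2^K .
\]

Next, given the past, a step is active, flat and unbalanced with probability at most $e^{-\kappa K^2}$ by Lemma~\ref{lem:one}. Put $j=\lceil\eta2^K\rceil$, so that $\binom aj\le(e\ell/\eta)^j\le N^j$. The probability that some process has at least $j$ such steps is at most
\[
 (|\Omega|+1)\,N^je^{-\kappa K^2j}\le\exp\{-\kappa\eta K^22^K/2\}.
\]
It remains to prove regularity when every process has at most $2\eta2^K$ unbalanced active steps.

If $|R_t|\ge4^K$, then all steps up to $t$ are active. Since $pt\le\ell\le N^{0.01}$ and $\eta\ge1/K$,
\[
 |R_t|\le|R_0|\,(q+pN^{-0.02})^{t-2\eta2^K}\le e^{3\eta}|R_0|q^t .
\]
Let $S_t$ be the process started from $S$; the other processes are $S_t\cap C$. Using (S3) and $pnq^t\ge4^K$, we get for all $t\le a$ and all $C$
\begin{equation}\label{eq:up}
 |S_t|\le e^{3\eta}nq^t,\qquad |S_t\cap C|\le3pnq^t .
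\end{equation}

Finally put $z_t=|S_t|/(nq^t)$, so that $z_0=1$. Step $t$ is active as long as $z_{t-1}\ge1/2$. By~\eqref{eq:up}, a balanced step lowers $z$ by at most $2pN^{-0.02}$, and an unbalanced step lowers it by at most $3p$. Induction gives
\[
 z_t\ge1-2N^{-0.01}-6\eta\ge1-7\eta>1/2
\]
for all $t\le a$. Together with~\eqref{eq:up}, this proves regularity.
\end{proof}

\section{Quantum Irreducibility}\label{sec:quantum}

\subsection{Reduction to a Hidden Block}

Let $\delta=\delta(N)\in(0,1)$ satisfy $\delta\log N\to\infty$. For each $N$, fix an evaluator with $T\le(1-\delta)M$ queries. Put
\[
 \xi=(\delta K)^{1/3},\qquad \eta=1/\xi,\qquad
 d=\lceil\xi K2^K\rceil,\qquad v=\lceil2d/\delta\rceil .
\]
Then $\xi\to\infty$, $\xi\le K^{1/3}$ and $\ell=pv=(2+o(1))K^2/\xi^2$, so~\eqref{eq:ell} holds. The parameters are chosen so that
\begin{equation}\label{eq:params}
 q^{-d}\ge e^{\xi K},\qquad \eta K^22^K=\Theta(\xi v).
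\end{equation}
The first relation means that superpolynomially many candidates are expected to survive any $v-d$ clauses. The second makes the failure probability in Lemma~\ref{lem:thin} smaller than every fixed exponential in $v$.

\begin{definition}[admissible function]
Let $V$ be a set of $v$ slots. A Hilbert-space-valued function $\psi$ of some of the slots in $V$ is \emph{admissible} if $|\psi|\le1$ pointwise and
\[
 \sum_{|A|>v-d}\|\psi_A\|^2\le e^{-N}.
\]
\end{definition}

\begin{lemma}[hidden block]\label{lem:block}
There is a set $V$ of $v$ slots, depending only on the evaluator, with the following property. With probability $1-o(1)$ over $F-V$, the states $\phi_0,\ldots,\phi_T$ are all admissible as functions of $C_V$.
\end{lemma}

\begin{proof}
Choose $V$ uniformly. If $|A|\le T$, then $|V\setminus A|$ is hypergeometric with mean at least $2d$. By the Chernoff bound it is less than $d$ with probability at most $e^{-d/4}$. By~\eqref{eq:degree} and $\|\phi_t\|=1$, some $V$ therefore satisfies
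\[
 \sum_{t=0}^T\ \sum_{A:\,|A\cap V|>v-d}\|(\phi_t)_A\|^2\le(M+1)e^{-d/4}.
\]
The left side is the expectation, over $F-V$, of the total weight that the restricted states place on sets of more than $v-d$ slots. Since $d\ge KN$, Markov's inequality proves the claim.
\end{proof}

Fix this $V$. Until the proof of Theorem~\ref{thm:main}, also fix a value of $F-V$ for which the conclusions of Lemmas~\ref{lem:pseudo} and~\ref{lem:block} hold. All estimates are uniform in this value. By (S1) and~\eqref{eq:params},
\begin{equation}\label{eq:many}
 nq^a\ge\tfrac12\lambda e^{\xi K}\ge8^K\qquad(a\le v-d).
\end{equation}

A \emph{record} is a pair $(A,C_A)$ with $A\subseteq V$ and $C_A\in\Omega^A$. A function $\psi$ gives it the mass
\[
 \pi_\psi(A,C_A)=|\Omega|^{-|A|}\,|\psi_A(C_A)|^2 .
\]
The total mass is $\|\psi\|^2$. A record plays the role of a classical transcript, but its clauses need not be uniformly distributed. Call a record \emph{good} if $|A|\le v-d$ and $C_B$ is $\eta$-regular for every $B\subseteq A$. Otherwise call it \emph{bad}.

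\begin{lemma}[records are good]\label{lem:record}
If $\psi$ is admissible, then the bad records have total mass at most $3e^{-\sqrt N}$.
\end{lemma}

\begin{proof}
The records with $|A|>v-d$ have mass at most $e^{-N}$.

If $C_A$ is not sparse, some variable occurs in every clause of some set $J\subseteq A$ of $\Delta$ slots. Fix the variable and $J$. For each value of $C_J$, the functions $\psi_A$ with $A\supseteq J$ are orthogonal in the remaining slots. Their sum is $\prod_{i\in J}(1-\Av_i)\psi$, whose pointwise norm is at most $2^\Delta$. The corresponding records thus have mass at most $4^\Delta(K/N)^\Delta$. By~\eqref{eq:sparse}, the records that are not sparse have mass at most $e^{-\sqrt N}$.

Every remaining bad record contains a subsequence $C_B$, with $|B|\le v-d$, that is sparse but not regular. We have $|\psi_A|^2\le4^{|A|}$ pointwise. By Lemma~\ref{lem:thin}, \eqref{eq:params} and~\eqref{eq:many}, these records have mass at most
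\[
 \sum_{A\subseteq V}4^{|A|}2^{|A|}e^{-\Omega(\xi v)}=9^ve^{-\Omega(\xi v)}\le e^{-\sqrt N}. \qedhere
\]
\end{proof}

\subsection{Planting Candidate Solutions}

Fix an integer $r\ge1$; constants may now depend on $r$. Let $\bs$ be a uniform ordered tuple of $r$ distinct candidates. Let $q_\bs$ be the probability that all its members satisfy a random clause, and put
\[
 L_\bs(C)=\frac{\one\{\text{all members of $\bs$ satisfy }C\}}{q_\bs},
 \qquad h_\bs=L_\bs-1,
 \qquad L_\bs(C_B)=\prod_{i\in B}L_\bs(C_i).
\]
The \emph{planted law} of $\bs$ is the product law with density $L_\bs$ in each slot of $V$.

\begin{lemma}[near-orthogonality]\label{lem:gram}
Uniformly in $\bs$, we have $\|h_\bs\|^2=O(p)$, and $q_\bs^a=(1+o(1))q^{ra}$ for $a\le v$. If $\bs$ and $\bs'$ have no common member, then
\[
 |\langle h_\bs,h_{\bs'}\rangle|\le p^2N^{-1/4}.
\]
\end{lemma}

\begin{proof}
By (S2), two distinct candidates agree on $(1+O(\sigma))N/2$ coordinates, and three agree on $(1+O(\sigma))N/4$. Hence two of them falsify a random clause with probability $p^2(1+O(K\sigma))$, and three do so with probability $O(p^3)$.

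It follows that $1-q_\bs=rp+O(p^2)$. This gives the first two claims, because $\|h_\bs\|^2=1/q_\bs-1$ and $vp^2\to0$.

Let $Y$ and $Y'$ count the members of $\bs$ and $\bs'$ that falsify the clause. For disjoint tuples, $YY'$ equals $\one\{Y>0,\,Y'>0\}$ unless three candidates falsify it. Therefore
\[
 \Prb[Y>0,\,Y'>0]=r^2p^2+O(p^2K\sigma).
\]
The covariance of $\one\{Y>0\}$ and $\one\{Y'>0\}$ is thus $O(p^2K\sigma)$, and it equals $q_\bs q_{\bs'}\langle h_\bs,h_{\bs'}\rangle$.
\end{proof}

For a function $g$ of slots in $V$ that may also depend on $\bs$, define the planted seminorm by
\[
 \|g\|_*^2=\E_\bs\,\E\bigl[L_\bs(C_V)\,|g|^2\bigr].
\]
Our aim is to compare $\|\Pi\phi_T\|_*$ with $\|\Pi\phi_T\|$. Let $\Av_i^\bs$ average slot $i$ under the planted law, and put
\[
 \Df_i=\Av_i^\bs-\Av_i,\qquad\text{so that}\qquad \Df_ig=\Av_i[h_\bs(C_i)\,g].
\]
Operators acting on different slots commute. For functions of a set $V'\subseteq V$ of slots, define
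\[
 \Df_J=\prod_{i\in J}\Df_i,\qquad
 P_j=\sum_{J\subseteq V',\,|J|=j}\Df_J\prod_{i\in V'\setminus J}(1-\Df_i),\qquad
 P_{\ge k}=\sum_{j\ge k}P_j .
\]
These operators depend on $\bs$, and $\sum_jP_j$ is the identity. Informally, $P_j\psi$ is the part of $\psi$ that responds to the planting in exactly $j$ slots. We do not assume that the $P_j$ are projections.

\begin{lemma}[terms of bounded order]\label{lem:low}
Let $\psi$ be admissible and independent of $\bs$. Then, uniformly in $\psi$,
\[
 \|P_0\psi\|_*^2=\|\psi\|^2+o(1),
 \qquad
 \|P_j\psi\|_*\le N^{-j/10}\quad\text{for each fixed }j\ge1 .
\]
\end{lemma}

\begin{proof}
We begin with the likelihood of a record. Let $(A,C_A)$ be good, let $B\subseteq A$, and let $Z$ be the number of candidates satisfying $C_B$. Regularity and~\eqref{eq:many} give $Z=(1+o(1))nq^{|B|}=\Omega(e^{\xi K})$. By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:like}
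 \E_\bs L_\bs(C_B)=(1+o(1))\frac{(Z)_r}{(n)_r\,q^{r|B|}}=1+o(1).
\end{equation}
At most $r^2Z^{r-1}$ surviving tuples meet any given tuple. They contribute $O(1/Z)=O(e^{-\xi K})$ to~\eqref{eq:like}. For an arbitrary record we have the crude bound
\begin{equation}\label{eq:crude}
 L_\bs(C_B)\le2q^{-rv}=e^{O(K^2)}.
\end{equation}

Next we bound, for fixed $j\ge1$,
\[
 \Sigma_j=\sum_A\ \sum_{J\subseteq A,\,|J|=j}\|\Df_J\psi_A\|_*^2 .
\]
We use the weighted Bessel inequality: for vectors $e_a,g$ and weights $w_a\ge0$,
\[
 \sum_aw_a|\langle e_a,g\rangle|^2\le\|g\|^2\max_a\sum_bw_b|\langle e_a,e_b\rangle| .
\]
It holds because $\sum_aw_a|e_a\rangle\langle e_a|$ has the same nonzero eigenvalues as the matrix $(w_b\langle e_a,e_b\rangle)_{a,b}$, and these are bounded by the largest absolute row sum.

Fix $A$, $J$ and the clauses in $B=A\setminus J$. Apply the inequality to each coordinate of $\psi_A(C_B,\cdot)$, with vectors $h_\bs^{\otimes J}$ and weights $L_\bs(C_B)/(n)_r$. Averaging over $C_B$ gives
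\[
 \|\Df_J\psi_A\|_*^2\le\E\bigl[\Lambda(C_B)\,|\psi_A(C_A)|^2\bigr],
 \qquad
 \Lambda(C_B)=\max_\bs\E_{\bs'}\bigl[L_{\bs'}(C_B)\,|\langle h_\bs,h_{\bs'}\rangle|^j\bigr].
\]
On a good record, Lemma~\ref{lem:gram} and~\eqref{eq:like} give $\Lambda\le2(p^2N^{-1/4})^j+O(e^{-\xi K})$. On a bad record, $\Lambda\le e^{O(K^2)}$ by~\eqref{eq:crude}. Each $A$ has at most $v^j$ subsets $J$. Both $e^{-\xi K}$ and $e^{O(K^2)-\sqrt N}$ are smaller than every fixed power of $1/N$, so Lemma~\ref{lem:record} yields
\begin{equation}\label{eq:sigma}
 \Sigma_j\le3\,(vp^2N^{-1/4})^j .
\end{equation}

We now expand $P_j\psi$. If $i\notin A$, then $\Df_i\psi_A=0$. If $i\in A$, then $\Av_i\psi_A=0$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:expand}
 P_j\psi=\sum_B\ \prod_{i\in B}(1-\Av_i^\bs)\sum_{J\cap B=\varnothing,\ |J|=j}\Df_J\psi_{B\cup J}.
\end{equation}
The term indexed by $B$ depends only on $C_B$ and has planted mean zero in each slot of $B$. These terms are therefore orthogonal under the planted law. Under that law, the $\Av_i^\bs$ are commuting orthogonal projections. For $j\ge1$, the Cauchy--Schwarz inequality in $J$ and~\eqref{eq:sigma} give
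\[
 \|P_j\psi\|_*^2\le v^j\Sigma_j\le3\ell^{2j}N^{-j/4}\le N^{-j/5},
\]
where we used $\ell\le K^2$.

For $j=0$, use the operator inequality $0\le1-\prod_{i\in A}(1-\Av_i^\bs)\le\sum_{i\in A}\Av_i^\bs$, together with $\Av_i^\bs\psi_A=\Df_i\psi_A$ for $i\in A$. By~\eqref{eq:expand},
\[
 0\le\sum_A\|\psi_A\|_*^2-\|P_0\psi\|_*^2\le\Sigma_1=o(1).
\]
Finally, $\sum_A\|\psi_A\|_*^2$ is the integral of $\E_\bs L_\bs(C_A)$ against $\pi_\psi$. By~\eqref{eq:like}, \eqref{eq:crude} and Lemma~\ref{lem:record}, it equals $\|\psi\|^2+o(1)$.
\end{proof}

Lemma~\ref{lem:low} does not control terms whose order grows with $N$. For those we use the way the state is produced: a query can feed the terms of order at least $k$ only through terms of order $k-1$.

\begin{lemma}[terms of high order]\label{lem:high}
There is a constant $k\ge2$ such that $\|P_{\ge k}\phi_T\|_*=o(1)$.
\end{lemma}

\begin{proof}
The state $\phi_0$ is constant, so $P_{\ge k}\phi_0=0$. Input-independent unitaries commute with $P_{\ge k}$. Both these unitaries and the queries preserve pointwise norms, and hence preserve $\|\cdot\|_*$. Writing $O$ for query number $t+1$, we obtain
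\begin{equation}\label{eq:step}
 \|P_{\ge k}\phi_{t+1}\|_*\le\|P_{\ge k}\phi_t\|_*+\|[P_{\ge k},O]\phi_t\|_* .
\end{equation}

Write $O=\sum_iO_i$, where $O_i$ is multiplication by $|i\rangle\langle i|\otimes U_{C_i}$. For $i\notin V$ the clause $C_i$ is fixed, so $O_i$ commutes with $P_{\ge k}$. For $i\in V$, let a superscript $(i)$ denote the operators defined on $V\setminus\{i\}$. Splitting according to whether $i\in J$ gives
\[
 P_{\ge k}=(1-\Df_i)P^{(i)}_{\ge k}+\Df_iP^{(i)}_{\ge k-1}=P^{(i)}_{\ge k}+\Df_iP^{(i)}_{k-1}.
\]
Since $O_i$ commutes with the operators on the other slots,
\[
 [P_{\ge k},O]=\sum_{i\in V}[\Df_i,O_i]\,P^{(i)}_{k-1}.
\]
Each $O_i$ is a pointwise contraction. By the Cauchy--Schwarz inequality, every function $g$ satisfies the pointwise bound
\[
 |[\Df_i,O_i]g|\le2\|h_\bs\|\,(\Av_i|g|^2)^{1/2}\le(\Av_i|g|^2)^{1/2}.
\]

Let $\psi$ be $\phi_t$ regarded as a function of the slots in $V\setminus\{i\}$, with values in the space $L^2(\Omega;\mathcal H)$ of functions of $C_i$ under the uniform law. It has pointwise norm $1$, and
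\[
 \|\psi_A\|^2=\|(\phi_t)_A\|^2+\|(\phi_t)_{A\cup\{i\}}\|^2 .
\]
Thus $\psi$ is admissible. The pointwise bound and Lemma~\ref{lem:low} give
\[
 \bigl\|[\Df_i,O_i]P^{(i)}_{k-1}\phi_t\bigr\|_*\le\|P_{k-1}\psi\|_*\le N^{-(k-1)/10}.
\]
Summing over $i$ and $t$ in~\eqref{eq:step}, we get $\|P_{\ge k}\phi_T\|_*\le M^2N^{-(k-1)/10}$. Since $M=N^{O(1)}$, a sufficiently large constant $k$ makes this $o(1)$.
\end{proof}

\subsection{Quantum Irreducibility Theorem}

\begin{theorem}[quantum irreducibility]\label{thm:main}
Assume~\eqref{eq:width}, and let $\delta\in(0,1)$ satisfy $\delta\log N\to\infty$. For every fixed integer $j\ge0$, uniformly over quantum evaluators making at most $(1-\delta)M$ clause queries to the random formula,
\begin{equation}\label{eq:main}
 \Prb[\text{the evaluator accepts}\mid X=j]=\Prb[\text{the evaluator accepts}]+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Uniformity follows once the claim is proved for an arbitrary sequence of evaluators. Choose $V$ by Lemma~\ref{lem:block}, and fix a value of $F-V$ as above. Let $\E'$ denote expectation over $C_V$. Let $X_S$ count the candidates that satisfy all clauses in $V$.

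Fix $r\ge1$. Lemmas~\ref{lem:low} and~\ref{lem:high} give
\[
 \|\phi_T-P_0\phi_T\|_*\le\sum_{a=1}^{k-1}\|P_a\phi_T\|_*+\|P_{\ge k}\phi_T\|_*=o(1).
\]
The projection $\Pi$ is a contraction that commutes with $P_0$, and $\Pi\phi_T$ is admissible. Applying Lemma~\ref{lem:low} to it, we obtain
\[
 \|\Pi\phi_T\|_*^2=\|P_0\Pi\phi_T\|_*^2+o(1)=\E'f+o(1).
\]
On the other hand, $(X_S)_r=\sum_\bs q_\bs^vL_\bs(C_V)$. By (S1) and Lemma~\ref{lem:gram}, $(n)_rq_\bs^v=\lambda^r+o(1)$ uniformly in $\bs$. Therefore
\begin{equation}\label{eq:moments}
 \E'[f\cdot(X_S)_r]=(\lambda^r+o(1))\,\|\Pi\phi_T\|_*^2=\lambda^r\,\E'f+o(1).
\end{equation}
The outer equality is trivial for $r=0$.

By Bonferroni's inequalities, the partial sums of
\[
 \sum_{r\ge j}\frac{(-1)^{r-j}}{j!\,(r-j)!}\,(X_S)_r
\]
are alternately upper and lower bounds for $\one\{X_S=j\}$. Multiply by $f\ge0$ and apply~\eqref{eq:moments}. Letting first $N$ and then the number of terms tend to infinity gives
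\[
 \E'[f\,\one\{X_S=j\}]=e^{-\lambda}\frac{\lambda^j}{j!}\,\E'f+o(1).
\]

Now average over $F-V$. The excluded values have probability $o(1)$. By Lemma~\ref{lem:iso},
\[
 \Prb[X\ne X_S]\le\E[X-X_S]=o(n_0)\,q^v=o(1).
\]
Thus $\E[f\,\one\{X=j\}]=e^{-\lambda}\lambda^j\,\E f/j!+o(1)$. Dividing by $\Prb[X=j]$ and using~\eqref{eq:poisson} proves the theorem.
\end{proof}

\section{From Random Formulas to Self-Referential Pairs}

\subsection{Query Complexity of the Self-Referential Family}

Theorem~\ref{thm:main} compares a random mother with a random unsatisfiable formula. The next lemma shows that the self-referential step produces essentially the latter distribution.

\begin{lemma}[law of a companion]\label{lem:comp}
A random mother and a random companion both lie in $\mathcal P$ with probability $1-o(1)$. The law of a random companion is within total variation distance $o(1)$ of the law of $F$ given $X=0$.
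\end{lemma}

\begin{proof}
As in~\cite[Lemma~5]{fang}, let $W$ count the assignments that falsify exactly one slot. Then $\E W=(1+o(1))\lambda Mp=O(N)$, and at most $W$ slots fail to be redundant. Markov's inequality and~\eqref{eq:poisson} give the first claim.

We next show that $W$ is concentrated. For assignments $x,y$, let $b\ge1-2p$ be the probability that both satisfy a random clause. The probability that each falsifies exactly one slot is at most
\[
 Mp\,b^{M-1}+\one\{x\ne y\}(Mp)^2b^{M-2}.
\]
Summing over $x,y$ and using~\eqref{eq:poisson},
\[
 \E W^2\le(1+o(1))\bigl(Mp\,\E X^2+(Mp)^2\,\E[(X)_2]\bigr)=(1+o(1))(\lambda Mp)^2 .
\]
Hence $W/(\lambda Mp)\to1$ in $L^2$.

Choose a random mother and a uniform slot in $[M]$. Form the companion if the slot is redundant, and discard the outcome otherwise. The resulting measure $\nu$ has mass $1-o(1)$ and is dominated by the law of a random companion.

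If a formula $G$ arises from slot $i$, then some assignment falsifies slot $i$ of $G$ and no other slot. So at most $W(G)$ slots are possible, and each has fewer than $2^K$ possible original sign patterns. Therefore
\[
 \nu(G)\le\Prb[F=G]\,\one\{X(G)=0\}\,\frac{W(G)}{Mp\,\Prb[X=1]} .
\]
The last factor tends to $e^\lambda$ in $L^1$. The right side is thus within $o(1)$, in $\ell^1$, of the law of $F$ given $X=0$. Since $\nu$ has mass $1-o(1)$, the second claim follows.
\end{proof}

\begin{corollary}[quantum clause-query lower bounds]\label{cor:pairs}
Assume~\eqref{eq:width}, and let $\delta\log N\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A quantum evaluator with at most $(1-\delta)M$ queries distinguishes a random mother from a random companion, under equal priors, with probability at most $1/2+o(1)$.
\item With the same budget, it outputs the solution of a random mother with probability $o(1)$.
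\item For every fixed error probability below $1/2$, deciding satisfiability on $\mathcal P$ requires $M-O(M/\log N)$ quantum clause queries, and $M$ queries suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} with $j=0,1$ and Lemma~\ref{lem:comp}.

For (ii), append a Grover search for a clause falsified by the proposed assignment, and accept if none is found. With error $1/N$ this costs $O(\sqrt M\log N)\le\delta M/2$ further queries. The new evaluator accepts with probability $o(1)$ given $X=0$. By Theorem~\ref{thm:main} with $\delta/2$, the same holds given $X=1$.

For (iii), let $T_N$ be the query complexity. If $(M-T_N)\log N/M$ were unbounded, part (i) would apply along a subsequence. This contradicts correctness on $\mathcal P$, which contains both random inputs with probability $1-o(1)$. Reading all clauses gives the upper bound.
\end{proof}

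\subsection{Local Views of the Companions}

The irreducibility theorem of~\cite{fang} concerns views of the satisfiable formula. A view of a companion raises a different issue, since it might contain a contradiction. Expansion arguments in the style of Chv\'atal and Szemer\'edi~\cite{cs} exclude this for views of up to a constant times $N/K$ clauses~\cite[Section~6.3]{fang}. Lemma~\ref{lem:thin} excludes it for much larger views, even if they are selected with full knowledge of the formula.

\begin{theorem}[two-sided irreducibility]\label{thm:views}
Assume~\eqref{eq:width}. There is a constant $c>0$ such that, with probability $1-o(1)$, any set of at most $(1-N^{-c})M$ slots of $F$, together with any $2^{K-2}$ further clauses from $\Omega$, is satisfiable. On this event, every view of at most $(1-N^{-c})M$ slots of $F$, or of a companion of $F$, extends both to a uniquely satisfiable formula and to an unsatisfiable formula in $\Omega^M$.
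\end{theorem}

\begin{proof}
Fix $0<c<\min\{0.01,\kappa/800\}$. In this proof put $d=3K2^K$, $v=\lceil2dN^c\rceil$ and $\eta=1/100$. Choose a uniform set $V$ of $v$ slots, independently of $F$. Condition~\eqref{eq:ell} holds, and (S1) implies $nq^{v-d}\ge8^K$.

There are $\binom vd\le\exp\{4cK^22^K\}$ ways to delete $d$ slots from $V$. By Lemma~\ref{lem:pseudo}, Lemma~\ref{lem:thin} and~\eqref{eq:sparse}, with probability $1-o(1)$ every such deletion leaves an $\eta$-regular sequence. At least $0.93\,nq^{v-d}$ candidates then survive, and $2^{K-2}$ further clauses exclude at most $0.75\,nq^{v-d}$ of them.

Suppose that the first assertion fails for $F$, and fix a counterexample omitting a set $D$ of at least $N^{-c}M$ slots. Given $F$, we have $|D\cap V|\ge d$ with probability at least $1-e^{-d/4}$. Deleting only $d$ slots of $D\cap V$ and adding the same further clauses leaves an unsatisfiable formula, so the event of the previous paragraph fails. Hence the first assertion fails with probability $o(1)$.

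A companion differs from $F$ in one slot, so every view in the statement has a solution $x$. At least $2^K+N$ slots lie outside the view. Use $2^K-1$ clauses to force the first $K$ variables to agree with $x$, and one more clause to force each remaining variable. Filling the other slots with repetitions gives a uniquely satisfiable completion. Using all $2^K$ clauses on one support gives an unsatisfiable completion.
\end{proof}

\section{Discussion}

\subsection{Classical vs.\ Quantum Evaluation}

Theorem~\ref{thm:main} shows that classical and quantum evaluators need the same number of queries to first order. They differ in the number of queries that they can save.

\begin{theorem}[second-order separation]\label{thm:gap}
Assume~\eqref{eq:width}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(M-T)/2^K\to\infty$, then~\eqref{eq:main} holds for every classical randomized evaluator with at most $T$ queries.
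\item A quantum algorithm with at most $M-\frac152^K\ln N$ queries computes $X$ with probability $1-o(1)$ over the random formula and its measurements.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $v\le M-T$ satisfying~\eqref{eq:ell}, and let the evaluator read exactly $M-v$ distinct slots. Reorder the slots so that these come first, in the order read. The reordered formula is uniform and independent of the evaluator's coins, and it has the same $X$. Let $V$ be its last $v$ slots.

The estimate for $q_\bs^v$ in Lemma~\ref{lem:gram} uses only (S2) and~\eqref{eq:ell}. So, given the coins and a transcript satisfying (S1) and (S2), the $r$th factorial moment of $X_S$ is $\sum_\bs q_\bs^v=\lambda^r+o(1)$. This gives the outer equality in~\eqref{eq:moments}, and the proof ends as for Theorem~\ref{thm:main}.

For (ii), read all but $t=\lfloor\frac142^K\ln N\rfloor$ clauses. The expected number of assignments satisfying the clauses read is $O(N^{1/4})$. With probability $1-o(1)$ there are at most $N^{1/3}$; otherwise give up. Test each of them against the unread clauses by Grover search, with error $1/N$. The tests use $O(N^{1/3}\sqrt t\log N)=o(t)$ queries, since $t\ge N$.
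\end{proof}

Table~\ref{tab:compare} compares the resulting bounds with the earlier ones. The classical improvement is elementary, as the proof of (i) shows. The main work lies in the quantum case.

\begin{table}[h]
\centering
\caption{Clause-Query Bounds for Self-Referential $K$-SAT}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}XXX@{}}
\toprule
\textbf{Quantity} & \textbf{From the pairs of~\cite{fang}} & \textbf{This paper}\\
\midrule
Randomized queries on $\mathcal P$ & at least $(1/3-o(1))M$ & $(1-o(1))M$\\
\addlinespace
Quantum queries on $\mathcal P$ & $\Omega(\sqrt M)$, via~\cite{bbbv} & $M-O(M/\log N)$\\
\addlinespace
Advantage with $0.99M$ queries & at most $0.99+o(1)$, classical only & $o(1)$, classical and quantum\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Scope of the Lower Bounds}

Our bounds count clause queries. They say nothing about the time needed after the input has been read, and so they neither prove nor refute the exhaustive-search hypothesis of~\cite{fang}. The proof also uses the fact that clause supports must be queried. It does not cover an evaluator that receives the unsigned incidence graph for free.

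\section{Conclusion}

A quantum evaluator separates one known mother from its companions with $O(\sqrt M)$ queries. When the mother is unknown, that speedup disappears. For critical random formulas whose width satisfies~\eqref{eq:width}, an evaluator that saves any fixed fraction of the $M$ queries has vanishing advantage in deciding satisfiability. This proves the quantum invariance proposed in~\cite{fang} in the clause-query model, on average and with the optimal leading constant.

The second-order term remains open. On the random ensemble, the number of queries that a successful quantum evaluator can save is $\Omega(M\log N/N)$ by Theorem~\ref{thm:gap} and $O(M/\log N)$ by Theorem~\ref{thm:main}. We do not know its exact order.

\end{document}
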